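\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{\LARGE\bf Distributed Consensus for Multiple Uncertain Lagrangian Systems Without Uniform Joint Connectivity or Velocity Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper addresses leaderless consensus of fully actuated Lagrangian agents with unknown dynamics and bounded disturbances under switching directed graphs. Let $N(t)$ count the successive intervals before time $t$ over which the edges of a fixed minimum weight and duration contain a spanning tree. The usual assumption of uniform joint connectivity makes $N$ grow linearly. We show that any prescribed divergent lower bound on $N$, however slow, is enough. Each agent follows a reference model with a dead zone, whose width is the distance travelled in excess of a slowly growing allowance. Only the allowance depends on the prescribed bound. An agent needs its weighted in-degree and noise-free measurements of its own and relative positions. It needs no velocity, no model, and no controller state of another agent. For bounded weights and bounded time-varying delays, the positions converge to a common point from every initial state, with bounded continuous torques. The lower bound cannot be dropped: for three or more agents, a deterministic algorithm that passes information only along the edges and achieves consensus whenever $N(t)\to\infty$ must also achieve it with no edges at all. Under uniform joint connectivity, suitable design functions give exponential convergence. Under a fixed graph with a spanning tree and constant delays, removing the dead zone gives an explicit weighted average as the limit.
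\end{abstract}

\section{Introduction}

In the leaderless consensus problem, a group of agents must agree on a value that is not supplied from outside. Its difficulty depends on the agent dynamics and on the interaction graph. Lagrangian dynamics are of interest because they describe manipulators and vehicles. Switching directed graphs are of interest because sensing is often one-way and intermittent.

For uncertain Lagrangian agents under a fixed directed graph, consensus is obtained with sliding variables in \cite{Nuno11,MeiRenMa12}, and the final position is identified in \cite{Wang14}. Switching directed graphs are treated in \cite{Wang17,Abdessameud18}, and together with time-varying delays in \cite{Wang18}. Mei \cite{Mei19} allows disturbances with unknown bounds. He proves weighted average consensus under a fixed graph and asymptotic consensus under uniformly jointly connected graphs, with or without relative velocities. Each agent there uses its own velocity and the regressor of its dynamics. Meng {\it et al.} \cite{Meng24} later removed the velocity measurements by means of a filter and a third-order linear reference model. To our knowledge, the available results for Lagrangian agents under general switching directed graphs all assume uniform joint connectivity, that is, a constant bound on the time needed for the edges to form a spanning tree.

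This assumption is inherited from linear averaging, which can fail when the waiting times grow \cite{Moreau05}. Very slow growth is admitted in \cite{Lorenz11}, and logarithmic growth in \cite{Olshevsky18}. Other relaxations assume reciprocity or balance of the weights \cite{Hendrickx13,Martin16,Shi13}, or a slowly decaying excitation of a fixed graph \cite{Cicolani26}. For discrete-time processes that exchange messages, the MinMax algorithms of Charron-Bost and Moran tolerate growing waiting times \cite[Theorem 9]{CharronBost19}. They rely on relaying stored values, which agents that only sense relative positions cannot do directly. On the negative side, Felber and Rincon Galeana \cite{Felber24} prove that unbounded silent periods make stabilizing consensus impossible. That problem asks for eventual exact agreement on an input value, so their theorem does not rule out asymptotic consensus.

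We determine how far the bound on the waiting times can be relaxed. Connectivity is measured by the number $N_\delta(t)$ of times that a spanning tree has been formed before time $t$ (Definition \ref{def:N}). For fully actuated agents with bounded disturbances, bounded weights, bounded delays, and exact position measurements, we obtain the following.
\begin{itemize}
\item[(1)] For every prescribed nondecreasing $\varphi(t)\to\infty$, one algorithm achieves consensus under all graphs with $N_\delta(t)\ge\varphi(t)$ at arbitrarily large times (Theorem \ref{thm:main}, Corollary \ref{cor:phi}). No reciprocity, balance, or dwell time is assumed. In contrast, the algorithm of \cite[Section IV-B]{Mei19} can fail although $N_\delta(t)\ge ct/\ln t$ (Section \ref{sec:example}).
\item[(2)] This is the best possible. For three or more agents, no nontrivial deterministic algorithm covers all graphs with $N_\delta(t)\to\infty$, even if the dynamics are known and arbitrary messages are sent along the edges (Theorem \ref{thm:impossible}, Corollary \ref{cor:iff}).
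\item[(3)] The algorithm uses no velocities, no regressors, no bounds on the plants, and no common gains. Convergence is global, and the torques are bounded and continuous.
\item[(4)] Under uniform joint connectivity, convergence is exponential for suitable design functions (Theorem \ref{thm:exp}). Under a fixed graph with a spanning tree, the version without dead zone recovers the weighted average of \cite{Mei19}, extended to constant delays (Theorem \ref{thm:fixed}).
\end{itemize}

{\it Notations:} The Euclidean norm and the induced matrix norm are written $\|\cdot\|$, and $\mathbf 1_p$ is the vector of $p$ ones. We set $s^+=\max\{s,0\}$ and, for $r\ge0$,
\[
\dz(s,r)=\sgn(s)\,(|s|-r)^+ .
\]
This dead-zone function is odd in $s$, is $1$-Lipschitz in each argument, and lies between $0$ and $s$. Moreover,
\begin{equation}\label{eq:dz}
\dz(s,r)\ge s-r,\qquad\text{and}\qquad \dz(s,r)\ge0\ \text{ if } s\ge-r .
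\end{equation}
On vectors, $|\cdot|$, $(\cdot)^+$ and $\dz$ act componentwise. Differential relations hold almost everywhere. The letter $c$ denotes positive constants that are independent of time and may change from line to line.

\section{Background}

\subsection{Euler-Lagrange System}

There are $n\ge2$ agents, governed by
\begin{equation}\label{eq:EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)+d_i(t)=\tau_i,\qquad i=1,\dots,n,
\end{equation}
with position $q_i\in\re^p$, torque $\tau_i\in\re^p$, and disturbance $d_i$. We assume the following throughout.
\begin{itemize}
\item[(A1)] $M_i$ is continuously differentiable, symmetric and positive definite. $C_i$ and $g_i$ are locally Lipschitz. For every bounded set of positions there is $k_C$ such that $\|C_i(q,v)\|\le k_C\|v\|$ for $q$ in that set and all $v$.
\item[(A2)] $\dot M_i-2C_i$ is skew symmetric. Equivalently, $\dot M_i=C_i+C_i^\top$.
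\item[(A3)] $d_i$ is measurable and bounded.
\end{itemize}
The controller knows neither these functions nor their bounds. Linear parameterization is not assumed.

\subsection{Graph Theory}

A switching directed graph $\Gcal$ on $\Vcal=\{1,\dots,n\}$ is given by its adjacency matrix $\Acal(t)=[a_{ij}(t)]$, with $a_{ii}=0$. If $a_{ij}(t)>0$, the edge $(j,i)$ is present, $j$ is a neighbor of $i$, and $i$ observes the position of $j$ with delay $T_{ij}(t)$. Our last standing assumption is the following.
\begin{itemize}
\item[(A4)] $a_{ij}$ and $T_{ij}$ are measurable, with $0\le a_{ij}\le\bar a$ and $0\le T_{ij}\le\bar T$ for unknown constants $\bar a$ and $\bar T$.
\end{itemize}
We put $q_j(t)=q_j(0)$ for $t<0$. The weighted in-degree $\ell_i=\sum_ja_{ij}$ is at most $\bar\ell=n\bar a$, and the Laplacian is $\Lcal_A=\mathrm{diag}(\ell_1,\dots,\ell_n)-\Acal$. A set of edges contains a spanning tree if some node, called a root, has directed paths in that set to all other nodes. For a fixed graph with a spanning tree, there is a nonnegative vector $\xi$ with $\xi^\top\Lcal_A=0$ and $\sum_i\xi_i=1$ \cite{RenBeard08}.

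\begin{definition}\label{def:N}
Let $\delta>0$. The pair $(j,i)$ is a {\it $\delta$-edge} of an interval $I$ if $a_{ij}\ge\delta$ on a subset of $I$ of measure at least $\delta$. The interval is {\it $\delta$-connected} if its $\delta$-edges contain a spanning tree. The {\it connectivity count} $N_\delta(t)$ is the largest number of nonoverlapping $\delta$-connected intervals in $[0,t]$. The graph is {\it uniformly jointly connected} if there are $\delta,T>0$ such that every interval of length $T$ is $\delta$-connected.
\end{definition}

A $\delta$-connected interval has length at least $\delta$. Uniform joint connectivity gives $N_\delta(t)\ge\lfloor t/T\rfloor$. The switching assumption of \cite{Mei19} is a special case of it: take for $\delta$ the smaller of the dwell time and the lower bound on the nonzero weights.

\section{Consensus Algorithm Design}

\subsection{Control Algorithm and Basic Estimates}

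We first recall the result to be improved. In \cite[Section IV-B]{Mei19}, which builds on \cite{LiuJiRen17}, a robust adaptive controller makes agent $i$ track the reference model
\begin{equation}\label{eq:old}
\ddot z_i=-\sum_{j}a_{ij}(t)(q_i-q_j)-\Big(\frac{\ell_i(t)}{k_i}+k_i\Big)\dot q_i,\qquad k_i>0 .
\end{equation}

\begin{theorem}[Mei \cite{Mei19}]\label{thm:old}
Suppose that $M_i$, $M_i^{-1}$ and $g_i$ are bounded, that $k_C$ is global, and that the dynamics are linear in the unknown parameters with known regressors. Suppose that there are no delays, that the switching has a dwell time, and that the nonzero weights are bounded away from zero. If the graph is uniformly jointly connected, that algorithm gives $\|q_i-q_j\|\to0$ and $\dot q_i\to0$.
\end{theorem}

We keep the division into a reference model and a tracking law, and change both parts. The new reference model is
\begin{subequations}\label{eq:ref}
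\begin{align}
s_i&=\sum_ja_{ij}(t)\big[q_j(t-T_{ij}(t))-q_i(t)\big]-\ell_i(t)(y_i-z_i),\\
\dot z_i&=k_i(y_i-z_i),\\
\dot y_i&=\beta_i\dz\big(s_i,\ \ell_i(t)\,r_i^+\big),\\
\dot\lambda_i&=|\dot y_i|,\qquad r_i=\lambda_i-b_i(t)\mathbf 1_p ,
\end{align}
\end{subequations}
where $k_i,\beta_i>0$ are arbitrary, $y_i(0)=z_i(0)=q_i(0)$, and $\lambda_i(0)=0$. Thus $\lambda_i\in\re^p$ records the distance travelled by each component of $y_i$. The {\it allowance} $b_i$ is chosen by agent $i$ subject to the following condition.
\begin{itemize}
\item[(B)] $b_i:[0,\infty)\to[0,\infty)$ is locally Lipschitz and nondecreasing, and $b_i(t)\to\infty$ if $\int_0^\infty\ell_i\dd t=\infty$.
\end{itemize}
We also admit the {\it linear mode} $b_1=\dots=b_n\equiv\infty$, in which $r_i^+\equiv0$ and $\dot y_i=\beta_is_i$. Without delays and with $\beta_i=1/k_i$, the linear mode is \eqref{eq:old} with $\dot z_i$ in place of $\dot q_i$.

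For $\|x\|<R$ let $\phi_R(x)=x/(R^2-\|x\|^2)$. The tracking law is
\begin{subequations}\label{eq:ctrl}
\begin{align}
x_i&=(q_i-z_i)/\mu_i^2(t),\\
\tau_i&=-\kappa_i\big[\phi_3(x_i)+\phi_1(x_i-\zeta_i)\big],\\
\mu_i(t)\dot\zeta_i&=\phi_1(x_i-\zeta_i),\qquad\zeta_i(0)=0,
\end{align}
\end{subequations}
where $\kappa_i>0$ is arbitrary. The function $\mu_i$ is positive, nonincreasing and twice continuously differentiable, with $\int_0^\infty\mu_i^2\dd t<\infty$ and with $\dot\mu_i/\mu_i$ and $\ddot\mu_i$ bounded. In particular $\mu_i\to0$. One may take $1/(1+t)$ or $e^{-t}$.

The closed loop is defined on the open set
\begin{equation}\label{eq:domain}
\|x_i\|<3,\qquad\|x_i-\zeta_i\|<1,\qquad i\in\Vcal .
\end{equation}
It starts in this set for all initial positions and velocities, since $x_i(0)=\zeta_i(0)=0$. Its right-hand side is measurable in $t$ and locally Lipschitz in the present and delayed states. Hence it has a unique maximal Carath\'eodory solution on some $[0,t^*)$, and if $t^*<\infty$ this solution leaves every compact subset of the domain \cite[Chapter 2]{Hale93}.

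\begin{remark}
An agent that is pulled back and forth uses up its allowance, and its dead zone opens. The total motion of the group is therefore limited by the allowances. On the other hand, we will show that the width $r_i^+$ is asymptotically no larger than the distance from the agent to the boundary of the group. An agent on the boundary thus remains responsive, even to a neighbor that it rarely sees. Consensus follows from these two facts.
\end{remark}

\begin{remark}
Thresholds that decrease with time are used for self-triggered consensus in \cite{DePersis13}. In \eqref{eq:ref} the threshold is driven by the distance travelled. The law \eqref{eq:ctrl} combines three known ideas: the barrier gain of funnel control \cite{Ilchmann02}, a funnel that shrinks to zero \cite{LeeTrenn19}, and damping through a position filter \cite{Berghuis93}. Velocity-free funnel controllers for a single Lagrangian system appear in \cite{Paul26,Gkesoulis26}. There the funnel width stays bounded away from zero, and a design parameter must be small relative to bounds on the plant. We need an integrable tracking error without such bounds, which the next lemma provides.
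\end{remark}

\begin{lemma}\label{lem:track}
If $z_i$, $\dot z_i$ and $\ddot z_i$ are bounded on $[0,t^*)$, then $\phi_3(x_i)$ and $\phi_1(x_i-\zeta_i)$ are bounded there, and $\|\dot q_i-\dot z_i\|\le c\mu_i$.
\end{lemma}

\begin{IEEEproof}
Drop the index $i$. By \eqref{eq:domain}, $q=z+\mu^2x$ is bounded. Along the solution, therefore, $\underline mI\le M\le\overline mI$ for some $\underline m,\overline m>0$, $\|C\|\le k_C\|\dot q\|$, and $g$ is bounded. Put
\[
v=x-\zeta,\quad w=\mu\dot x,\quad G=\phi_3(x),\quad F=\phi_1(v),\quad\dot q_r=\dot z+2\mu\dot\mu x .
\]
Then $\dot q=\dot q_r+\mu w$ and $\ddot q_r=\ddot z+2(\dot\mu^2+\mu\ddot\mu)x+2\dot\mu w$. The closed loop becomes
\begin{equation}\label{eq:scaled}
\mu\dot x=w,\qquad\mu\dot v=w-F,\qquad\mu(M\dot w+Cw)=-\kappa(G+F)+f,
\end{equation}
where $f=-M(\ddot q_r+\dot\mu w)-C\dot q_r-g-d$. Since $|\dot\mu|\le c\mu$ and $\dot q_r$ is bounded,
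\begin{equation}\label{eq:f}
\|f\|+\|C\|\le c(1+\mu\|w\|).
\end{equation}

The function $U_R(x)=\frac12\ln\frac{R^2}{R^2-\|x\|^2}$ has gradient $\phi_R$, and $0\le U_R\le\frac R2\|\phi_R\|$. Define
\[
E=\tfrac12w^\top Mw+\kappa U_3(x)+\kappa U_1(v),\qquad X=(x-2v)^\top Mw .
\]
From \eqref{eq:scaled} and (A2),
\begin{align*}
\mu\dot E&=-\kappa\|F\|^2+w^\top f,\\
\mu\dot X&=-w^\top Mw+2F^\top Mw+(x-2v)^\top\big(\mu C^\top w+f-\kappa G-\kappa F\big).
\end{align*}
We have $\|x-2v\|<5$ and $2F^\top Mw\le\frac12w^\top Mw+2\overline m\|F\|^2$. Since $G$ is a positive multiple of $x$,
\[
(x-2v)^\top G\ge(\|x\|-2)\|G\|\ge\tfrac12\|G\|-3 .
\]
The last inequality is immediate if $\|x\|\ge5/2$, and otherwise follows from $\|G\|<1$.

Let $\nu=(2\overline m+1)/\kappa$. As $|X|\le5\overline m\|w\|$, there is $c_0$ with $|X|\le\frac\nu2E+c_0$. The function $V=\nu E+X+c_0$ satisfies $\frac\nu2E\le V\le\frac{3\nu}2E+2c_0$. Using \eqref{eq:f}, the boundedness of $\mu$, and Young's inequality, we get
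\begin{align*}
\mu\dot V&\le-\tfrac12\underline m\|w\|^2-\|F\|^2-\tfrac\kappa2\|G\|+c\mu\|w\|^2+c(1+\|w\|+\|F\|)\\
&\le-\tfrac14\underline m\|w\|^2-\|F\|-\tfrac\kappa2\|G\|+c\mu\|w\|^2+c .
\end{align*}
Because $E\le c(\|w\|^2+\|F\|+\|G\|)$ and $\|w\|^2\le cV$, there are $c_1,c_2,c_3>0$ with
\[
\mu\dot V\le-(c_1-c_2\mu)V+c_3 .
\]
On a bounded interval $\mu$ is bounded away from zero, so $V$ is bounded there by Gronwall's inequality. If $t^*=\infty$, then $c_2\mu\le c_1/2$ after some time $t_a$, and from then on $V\le\max\{V(t_a),2c_3/c_1\}$. Thus $E$ is bounded on $[0,t^*)$, and so are $w$, $F$ and $G$. Finally, $\dot q-\dot z=\mu w+2\mu\dot\mu x$.
\end{IEEEproof}

We now turn to the reference model. {\it From here on we fix one of the $p$ coordinates}, and treat $y_i,z_i,\lambda_i,r_i$ as scalars in the proofs. Put $z_i(t)=q_i(0)$ for $t<0$. By \eqref{eq:domain}, $|q_i-z_i|<3\mu_i^2$ on $[0,t^*)$. Since $\dz$ is $1$-Lipschitz, this gives
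\begin{equation}\label{eq:pert}
\big|\dot y_i-\beta_i\dz(\sigma_i,\ell_ir_i^+)\big|\le\omega(t),\qquad
\sigma_i=\sum_ja_{ij}\big[z_j(t-T_{ij})-y_i\big],
\end{equation}
where $\omega(t)=6\bar\ell\,(\max_i\beta_i)\max_j\mu_j^2((t-\bar T)^+)$ is integrable on $[0,\infty)$. Let $\Omega(t)=\int_t^\infty\omega\dd\theta$.

Let $\underline h(t)$ and $\overline h(t)$ be the minimum and maximum of all the numbers $y_i(t)$ and $z_i(\theta)$ with $i\in\Vcal$ and $\theta\in[t-\bar T,t]$. Define
\[
\underline H=\underline h-\Omega,\qquad\overline H=\overline h+\Omega,\qquad D=\overline H-\underline H\ge2\Omega .
\]

\begin{lemma}\label{lem:hull}
Assume (B) or the linear mode, and let the graph be arbitrary. Then $t^*=\infty$, $\underline H$ is nondecreasing, and $\overline H$ is nonincreasing. The signals $q_i,\dot q_i,y_i,z_i,\zeta_i,\tau_i$ are bounded and continuous, and
\begin{equation}\label{eq:track}
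\|q_i-z_i\|<3\mu_i^2,\qquad\|\dot q_i-\dot z_i\|\le c\mu_i .
\end{equation}
If $D(t)\to0$ in every coordinate, there is $q^*\in\re^p$ such that
\begin{equation}\label{eq:goal}
q_i(t)\to q^*\quad\text{and}\quad\dot q_i(t)\to0\qquad\text{for all }i\in\Vcal .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $t_0<t^*$. For $t\in[t_0,t^*)$ let $B(t)=\overline h(t_0)+\int_{t_0}^t\omega\dd\theta$, and let $P(t)$ be the largest value on $[t_0,t]$ of the functions $(y_i-B)^+$ and $(z_i-B)^+$, $i\in\Vcal$. As $B$ is nondecreasing, $z_j(t-T_{ij})\le B(t)+P(t)$. Where $y_i>B$, \eqref{eq:pert} gives $\dot y_i-\dot B\le\beta_i\bar\ell P$. Where $z_i>B$, we have $\dot z_i-\dot B\le k_iP$. Hence $P(t)\le c\int_{t_0}^tP\dd\theta$, and $P\equiv0$. It follows that $\overline h(t)\le B(t)$, which means $\overline H(t)\le\overline H(t_0)$. The argument for $\underline H$ is symmetric.

Thus $y_i$ and $z_i$ are bounded, and
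\begin{equation}\label{eq:speed}
|\dot z_i|\le k_iD,\qquad|\dot y_i|\le\beta_i\bar\ell D+\omega .
\end{equation}
So $\dot z_i$ and $\ddot z_i$ are bounded, and $\lambda_i$ grows at most linearly. By Lemma \ref{lem:track}, $\dot q_i$ and $\tau_i$ are bounded and the solution stays away from the boundary of \eqref{eq:domain}. Therefore $t^*=\infty$ and \eqref{eq:track} holds. The torque is a continuous function of $(t,q_i,z_i,\zeta_i)$, so it is continuous in time. If $D\to0$, the nested intervals $[\underline H(t),\overline H(t)]$ shrink to a point, and \eqref{eq:goal} follows from \eqref{eq:track} and \eqref{eq:speed}.
\end{IEEEproof}

Given a time $t_0$, a tilde denotes the distance to one end of $[\underline H(t_0),\overline H(t_0)]$. That is, we make one of the choices
\begin{equation}\label{eq:tilde}
(\tilde y_i,\tilde z_i)=\big(y_i-\underline H(t_0),\ z_i-\underline H(t_0)\big)\qquad\text{or}\qquad
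(\tilde y_i,\tilde z_i)=\big(\overline H(t_0)-y_i,\ \overline H(t_0)-z_i\big),
\end{equation}
the same for all agents. For $t\ge t_0$ these variables and their delayed values lie in $[0,D(t_0)]$. The next lemma is the key estimate.

\begin{lemma}\label{lem:dz}
Assume (B) or the linear mode. Let $t_1\ge t_0$, and let agent $i$ satisfy $b_i(t_1)\ge\lambda_i(t_0)$. For either choice in \eqref{eq:tilde} and for $t\ge t_1$,
\begin{align}
r_i^+&\le\tilde y_i+2\Omega(t_0)\le2D(t_0),\label{eq:width}\\
\dot{\tilde y}_i&\ge\beta_i\sum_ja_{ij}\tilde z_j(t-T_{ij})-2\beta_i\bar\ell\big[\tilde y_i+\Omega(t_0)\big]-\omega .\label{eq:key}
\end{align}
\end{lemma}

\begin{IEEEproof}
Since $\dz$ is odd in its first argument, \eqref{eq:pert} holds in the tilde variables, with $\tilde\sigma_i=\sum_ja_{ij}[\tilde z_j(t-T_{ij})-\tilde y_i]$. In the linear mode \eqref{eq:width} is trivial. Under (B), put $\psi=r_i-\tilde y_i$, so that
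\[
\dot\psi=|\dot{\tilde y}_i|-\dot{\tilde y}_i-\dot b_i .
\]
At a time after $t_0$ where $\psi>0$, we have $\tilde\sigma_i\ge-\ell_i\tilde y_i\ge-\ell_ir_i^+$. Then $\dot{\tilde y}_i\ge-\omega$ by \eqref{eq:dz}, and hence $\dot\psi\le2\omega-\dot b_i$.

Let $t\ge t_1$. If $\psi>0$ on all of $[t_0,t]$, then $\psi(t_0)\le\lambda_i(t_0)-b_i(t_0)$ yields
\[
\psi(t)\le\lambda_i(t_0)-b_i(t)+2\Omega(t_0)\le2\Omega(t_0).
\]
Otherwise we integrate from the last time in $[t_0,t]$ at which $\psi\le0$, and again get $\psi(t)\le2\Omega(t_0)$. This proves \eqref{eq:width}. By \eqref{eq:dz}, $\dot{\tilde y}_i\ge\beta_i(\tilde\sigma_i-\ell_ir_i^+)-\omega$, and inserting \eqref{eq:width} gives \eqref{eq:key}.
\end{IEEEproof}

Since $\lambda_i(0)=0$, the lemma applies with $t_0=t_1=0$. Hence the dead zones are bounded, and
\begin{equation}\label{eq:travel}
\lambda_i(t)\le b_i(t)+2D(0)\qquad\text{for all }t\ge0 .
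\end{equation}

For uniformly jointly connected graphs, \eqref{eq:key} yields a contraction by the usual propagation argument for linear consensus; compare \cite{Moreau05,Cao08}.

\begin{lemma}\label{lem:contract}
Assume (B) or the linear mode, and let the graph be uniformly jointly connected. There are $T^*>0$ and $\gamma\in(0,1)$, independent of the allowances, such that
\[
D(t_1+T^*)\le\gamma D(t_0)+4\Omega(t_0)
\]
whenever $t_1\ge t_0$ and $b_i(t_1)\ge\lambda_i(t_0)$ for all $i$.
\end{lemma}

\begin{IEEEproof}
Let $T_1=1+\bar T+T$, $T^*=(n^2+1)T_1$, and $t_2=t_1+T^*$. For nonnegative quantities write $Y\preceq Z$ if $Y\le K[Z+\Omega(t_0)]$ with some $K>1$ that depends only on $n,\delta,T,\bar T,\bar a$ and the gains. We will chain such relations a number of times that depends only on $n$.

Let $t_1\le t\le t'\le t_2$. Variation of constants in \eqref{eq:key} gives
\begin{equation}\label{eq:p1}
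\tilde y_i(t)+\int_t^{t'}\sum_ja_{ij}(\theta)\tilde z_j(\theta-T_{ij}(\theta))\dd\theta\preceq\tilde y_i(t').
\end{equation}
If $t'\ge t+1$, then $\tilde z_i(t')\ge(1-e^{-k_i})\min_{[t'-1,t']}\tilde y_i$. Together with \eqref{eq:p1}, this gives
\begin{equation}\label{eq:p2}
\tilde y_i(t)\preceq\tilde z_i(t')\qquad\text{for }t'\ge t+1 .
\end{equation}

Split $[t_1,t_1+n^2T_1]$ into $n^2$ periods $[t,t+T_1]$. For each period choose a spanning tree of $\delta$-edges of $[t+1+\bar T,t+T_1]$. If $(j,i)$ is an edge of this tree, the integral in \eqref{eq:p1} over the period is at least $\delta^2\min_{[t+1,t+T_1]}\tilde z_j$. So \eqref{eq:p2} gives $\tilde y_j(t)\preceq\tilde y_i(t+T_1)$.

Some agent $i_0$ is the root of at least $n$ of the trees. Start with the set $\{i_0\}$, and in each period add the children of its members in the tree of that period. Until it equals $\Vcal$, this set grows in every period whose root is $i_0$. Hence $\tilde y_{i_0}(t_1)\preceq\tilde y_i(t_1+n^2T_1)$ for all $i$. Using \eqref{eq:p1} and \eqref{eq:p2} once more, for the two choices in \eqref{eq:tilde}, we obtain
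\[
y_{i_0}(t_1)-\underline H(t_0)\preceq\underline h(t_2)-\underline H(t_0),\qquad
\overline H(t_0)-y_{i_0}(t_1)\preceq\overline H(t_0)-\overline h(t_2).
\]
Adding these gives $D(t_0)\le K[D(t_0)-D(t_2)+4\Omega(t_0)]$. Take $\gamma=1-1/K$.
\end{IEEEproof}

\subsection{Fixed Directed Graph}

\begin{theorem}\label{thm:fixed}
Let the graph be fixed and contain a spanning tree, and let the delays be constant. Apply \eqref{eq:ref}--\eqref{eq:ctrl} in the linear mode to \eqref{eq:EL}. Then \eqref{eq:goal} holds for all initial positions and velocities, with
\[
q^*=\frac{\sum_j\pi_jq_j(0)}{\sum_j\pi_j},\qquad
\pi_j=\xi_j\Big(\frac1{\beta_j}+\frac{\ell_j}{k_j}\Big)+\sum_i\xi_ia_{ij}T_{ij}.
\]
\end{theorem}

\begin{IEEEproof}
The graph is uniformly jointly connected. Letting $t_1=t_0\to\infty$ in Lemma \ref{lem:contract} gives $\lim D\le\gamma\lim D$. Thus $D\to0$, and \eqref{eq:goal} holds. Consider
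\[
W(t)=\sum_i\xi_i\Big[\frac{y_i}{\beta_i}+\frac{\ell_iz_i}{k_i}+\sum_ja_{ij}\int_{t-T_{ij}}^tq_j(\theta)\dd\theta\Big].
\]
By \eqref{eq:ref}, $\dot W=\sum_i\xi_i\sum_ja_{ij}[q_j(t)-q_i(t)]$, which vanishes because $\xi^\top\Lcal_A=0$. It remains to note that $W(0)=\sum_j\pi_jq_j(0)$ and $W(t)\to(\sum_j\pi_j)q^*$.
\end{IEEEproof}

Without delays, the local choice $\beta_j=k_j=\alpha_j(1+\ell_j)$ gives $\pi_j=\xi_j/\alpha_j$. This is the equilibrium of \cite{Mei19}, now reached without velocities or regressors. A delay-dependent weighted average was first derived for Lagrangian agents, with velocity feedback, in \cite{Wang14}.

\subsection{Switching Directed Graphs}

The following is our main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4) and (B). Suppose that, for some $\delta>0$,
\begin{equation}\label{eq:cond}
\limsup_{t\to\infty}\frac{N_\delta(t)}{1+\max_ib_i(t)}=\infty .
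\end{equation}
Apply \eqref{eq:ref}--\eqref{eq:ctrl} to \eqref{eq:EL}. For all positive gains and all initial positions and velocities, the solution exists for all time, the torques are bounded and continuous, and there is $q^*\in\re^p$ such that $q_i(t)\to q^*$ and $\dot q_i(t)\to0$ for every $i$.
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{lem:hull}, it suffices to show that $D_\infty=\lim_{t\to\infty}D(t)$ is zero. We find a connected interval on which the references hardly move, and show that they must then be close together.

{\it Step 1: Intervals of little motion.} Let $\Lambda=\sum_i\lambda_i$. We claim that for all $t_1\ge0$, $\eta>0$ and integers $m\ge1$ there is a compact interval $J\subset[t_1,\infty)$ that contains $m$ nonoverlapping $\delta$-connected intervals and over which $\Lambda$ increases by at most $\eta$.

Of $N_\delta(t)$ nonoverlapping $\delta$-connected intervals in $[0,t]$, at most $t_1/\delta+1$ start before $t_1$. Arrange the others in consecutive groups of $m$. If the claim were false, $\Lambda$ would increase by more than $\eta$ over each group. With \eqref{eq:travel}, this would give
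\[
\eta\Big\lfloor\frac{N_\delta(t)-t_1/\delta-1}{m}\Big\rfloor\le\Lambda(t)\le n\big[\max_ib_i(t)+2D(0)\big]
\]
for all $t$, contrary to \eqref{eq:cond}.

{\it Step 2: Choice of the interval.} Fix $\eta>0$, and choose $t_0$ with
\[
\Omega(t_0)\le\eta,\qquad D(t_0)\le D_\infty+\eta .
\]
By (B), there is $t_1\ge t_0$ such that every agent satisfies
\begin{equation}\label{eq:alt}
b_i(t_1)\ge\lambda_i(t_0)\qquad\text{or}\qquad\int_{t_1}^\infty\ell_i\dd t<\delta^2 .
\end{equation}
Choose $m$ so large that $T_0=(m-1)\delta-\bar T$ is nonnegative and $D(0)e^{-k_iT_0}\le\eta$ for all $i$. Take $J$ from Step 1. Let $I$ be the last of its $m$ connected intervals, and let $i_0$ be a root for the $\delta$-edges of $I$. Let $I'$ be $I$ extended to the left by $\bar T$. Then $I'\subset J$, and $I'$ starts at least $T_0$ later than $J$.

Let $u_i\ge0$ be the value of $\tilde y_i$ at the left end of $J$. The values of $u_{i_0}$ for the two choices in \eqref{eq:tilde} add up to $D(t_0)\ge D_\infty$. By symmetry we may assume that the first choice gives
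\begin{equation}\label{eq:root}
u_{i_0}\ge D_\infty/2 .
\end{equation}
On $J$ we have $|\tilde y_i-u_i|\le\eta$. Moreover $\dot{\tilde z}_i=k_i(\tilde y_i-\tilde z_i)$, and $|\tilde z_i-u_i|\le D(0)$ at the left end of $J$. Hence
\begin{equation}\label{eq:static}
|\tilde y_i-u_i|\le\eta,\qquad|\tilde z_i-u_i|\le2\eta\qquad\text{on }I' .
\end{equation}

Let $t\in I$. By Lemma \ref{lem:hull}, $\underline H(t)-\underline H(t_0)\le D(t_0)-D(t)\le\eta$. With \eqref{eq:static}, this gives
\[
\min_iu_i-2\eta\le\underline h(t)-\underline H(t_0)=\underline H(t)-\underline H(t_0)+\Omega(t)\le2\eta .
\]
So some agent $i_1$ has $u_{i_1}\le4\eta$.

{\it Step 3: Comparison along the edges.} Let $(j,i)$ be a $\delta$-edge of $I$. Then $\int_I\ell_i\dd t\ge\delta^2$, so the first alternative in \eqref{eq:alt} holds, and \eqref{eq:key} is valid for agent $i$ on $I$. Choose a set $S\subset I$ of measure exactly $\delta$ on which $a_{ij}\ge\delta$. Integrate \eqref{eq:key} over $S$, discard the nonnegative terms of the other neighbors, and use \eqref{eq:static}. Since $\int_J|\dot y_i|\dd t\le\eta$, we get
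\[
\eta\ge\int_S\dot{\tilde y}_i\dd t\ge\beta_i\delta^2(u_j-2\eta)-2\beta_i\bar\ell\delta(u_i+2\eta)-\eta .
\]
Therefore
\[
u_j+\eta\le K(u_i+\eta),\qquad K=3+\frac{4\bar\ell}{\delta}+\frac2{\delta^2\min_l\beta_l}.
\]
There is a path of at most $n-1$ such edges from $i_0$ to $i_1$. By \eqref{eq:root},
\[
D_\infty/2\le K^{n-1}(u_{i_1}+\eta)\le5K^{n-1}\eta .
\]
Since $K$ does not depend on $\eta$, we conclude that $D_\infty=0$.
\end{IEEEproof}

\begin{corollary}\label{cor:phi}
Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded, and let each $b_i$ be any positive multiple of $\int_{t-1}^t\sqrt{\varphi(\theta^+)}\dd\theta$. Under (A1)--(A4), the conclusions of Theorem \ref{thm:main} hold for every $n$ and every graph such that, for some $\delta>0$, $N_\delta(t)\ge\varphi(t)$ at arbitrarily large times $t$.
\end{corollary}

\begin{IEEEproof}
These allowances satisfy (B) and $b_i\le c\sqrt\varphi$, so \eqref{eq:cond} holds.
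\end{IEEEproof}

\begin{remark}
Prescribe any sequence $L_1,L_2,\ldots\ge1$, growing as fast as desired. By Corollary \ref{cor:phi}, one design covers all graphs that are $\delta$-connected over contiguous intervals of lengths at most $L_1,L_2,\dots$, starting at time zero. Theorem \ref{thm:old} concerns bounded sequences. For those, any unbounded allowances with $b_i(t)=o(t)$ will do, and nothing about the graph has to be known. The allowances of different agents need not be related in any way.
\end{remark}

\begin{remark}
The information about neighbors used in \eqref{eq:ref} is the same as in \eqref{eq:old}: the weighted sum of the relative positions and the in-degree. An agent does not have to tell its neighbors apart. The counters $\lambda_i$ and $b_i$ may be unbounded, but they act only through the bounded signal $r_i^+$. The gain in \eqref{eq:ctrl} grows as $\mu_i\to0$, as does the slope of the robust term in \cite{Mei19}. We make no claim for noisy measurements.
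\end{remark}

One might expect a slowly growing allowance to force slow convergence on well-connected graphs. Asymptotically this is not so.

\begin{theorem}\label{thm:exp}
Let the graph be uniformly jointly connected. Suppose that the $\mu_i$ decay exponentially, and that the $b_i$ satisfy (B), are unbounded, and obey $\dot b_i\le K_b\dot b_j$ for all $i,j$ and some constant $K_b$. Then the $\lambda_i$ are bounded, all dead zones vanish after a finite time, and the convergence in \eqref{eq:goal} is exponential, with an exponent that does not depend on the allowances.
\end{theorem}

\begin{IEEEproof}
Put $t_0=0$. Given $t_m$, let $t_m'$ be the first $t\ge t_m$ with $b_i(t)\ge\lambda_i(t_m)$ for all $i$, and put $t_{m+1}=t_m'+T^*$. Lemma \ref{lem:contract} gives $D(t_{m+1})\le\gamma D(t_m)+4\Omega(mT^*)$. Since $\Omega$ decays exponentially, $D(t_m)\le c\rho^m$ for some $\rho\in(0,1)$ independent of the allowances. By \eqref{eq:width} and \eqref{eq:speed}, there is $c_1>0$ such that, for all $i$ and $m\ge1$,
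\begin{equation}\label{eq:phase}
r_i(t_m)\le c_1\rho^m,\qquad r_i(t_m')\le c_1\rho^m,\qquad\lambda_i(t_{m+1})-\lambda_i(t_m')\le c_1\rho^m .
\end{equation}

If $t_m'>t_m$, some agent $j$ has $b_j(t_m')=\lambda_j(t_m)$, that is, $b_j(t_m')-b_j(t_m)=r_j(t_m)$. Hence, for $m\ge1$, every allowance grows by at most $K_bc_1\rho^m$ on $[t_m,t_m']$. These bounds are summable, while $b_1$ is unbounded. Consequently
\[
\Delta_m=\min_i\big[b_i(t_{m+1})-b_i(t_m')\big]\ge K_b^{-1}\big[b_1(t_{m+1})-b_1(t_m')\big]
\]
is not summable. There is thus $m_0\ge1$ with $\Delta_{m_0}\ge c_1\rho^{m_0}[1+1/(1-\rho)]$. By \eqref{eq:phase}, the inequalities
\begin{equation}\label{eq:credit}
r_i(t_m)\le-c_1\rho^m/(1-\rho),\qquad i\in\Vcal,
\end{equation}
hold for $m=m_0+1$.

Whenever \eqref{eq:credit} holds, we have $t_m'=t_m$, and \eqref{eq:phase} gives $r_i\le-c_1\rho^{m+1}/(1-\rho)$ on $[t_m,t_{m+1}]$. By induction, $r_i<0$ after $t_{m_0+1}$, and $t_{m+1}=t_m+T^*$ for all $m>m_0$. Therefore $D(t)\le c\rho^{t/T^*}$. The remaining assertions follow from \eqref{eq:track} and \eqref{eq:speed}.
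\end{IEEEproof}

The time at which the dead zones vanish may depend on the allowances, and we do not estimate it.

\section{Necessity of a Lower Bound on the Connectivity Count}

Corollary \ref{cor:phi} requires a function $\varphi$ to be fixed in advance. We now show that no algorithm can do without it.

Fix the plants, the disturbances and the initial states, and let the delays be zero. A deterministic algorithm then assigns trajectories $q_i:[0,\infty)\to\re^p$ to each switching graph. We call the algorithm {\it local} if it has the following property.
\begin{itemize}
\item[(L)] Let $0\le s\le s'\le\infty$ and $S\subseteq\Vcal$. Suppose that two graphs coincide on $[0,s)$. Suppose also that on $[s,s')$ the rows of $\Acal$ indexed by $S$ coincide, and that agents in $S$ have neighbors only in $S$. Then the agents in $S$ have the same trajectories on $[0,s')$ under both graphs.
\end{itemize}
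Property (L) says only that information travels forward in time and along the edges. It permits identifiers, a common clock, unlimited memory, exact models, and arbitrary messages. The algorithm \eqref{eq:ref}--\eqref{eq:ctrl} with the allowances of Corollary \ref{cor:phi} is local, by uniqueness of solutions.

In this section, consensus means only that $\|q_i-q_j\|\to0$ for all $i,j$. An algorithm is {\it trivial} if it achieves consensus under the graph that never has an edge, for example by steering all agents to a preset point. A graph is {\it binary} if its weights lie in $\{0,1\}$ and are constant on each interval $[m,m+1)$, $m=0,1,\dots$

\begin{theorem}\label{thm:impossible}
Let $n\ge3$. If a deterministic local algorithm achieves consensus under every binary graph with $N_1(t)\to\infty$, then it is trivial.
\end{theorem}

\begin{IEEEproof}
A {\it history} $P$ is a binary graph on $[0,s)$ for some integer $s\ge0$. Let $q_i^P$ be the trajectory of agent $i$ when no edge is present after $P$. On trajectories we use the pseudometric
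\[
\dist(f,g)=\limsup_{t\to\infty}\min\{1,\|f(t)-g(t)\|\}.
\]
Two facts follow from (L).
\begin{itemize}
\item[(i)] If $P'$ extends $P$ and agent $j$ has no neighbor in the added part, then $q_j^{P'}=q_j^P$.
\item[(ii)] If $\dist(q_i^P,q_j^P)>\eta$, we can append to $P$ a period without edges in which $\|q_i(t)-q_j(t)\|>\eta$ at some time, whatever graph follows. By (i), this changes none of the trajectories $q_l^P$.
\end{itemize}

{\it Step 1: One agent can be made to imitate another.} We claim that for every history $P$, all $i\ne j$ and every $\eta>0$, there is an extension $P'$ whose added part uses only the edge $(j,i)$, such that $\dist(q_i^{P'},q_j^P)\le\eta$.

Suppose not. By (i), every such extension has $\dist(q_i^{P'},q_j^{P'})>\eta$. Starting from $P$, alternately append one time unit with the single edge $(j,i)$ and a period as in (ii). Under the resulting graph, $\|q_i-q_j\|>\eta$ at arbitrarily large times. Now add, from the end of $P$ on, permanent edges from $j$ to all agents other than $i$ and $j$. By (L) with $S=\{i,j\}$, this does not change $q_i$ or $q_j$. The new graph is binary and has $N_1(t)\to\infty$, but consensus fails. This contradiction proves the claim.

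{\it Step 2: Two agents preserve a disagreement by taking turns.} Suppose that the algorithm is not trivial, and let $P_0$ be the history of length zero. After relabeling,
\[
\varepsilon=\dist\big(q_1^{P_0},q_3^{P_0}\big)>0 .
\]
Let $j_m=1$ for even $m$ and $j_m=2$ for odd $m$. We construct successive extensions $P_m$ in which agent $3$ never has a neighbor and
\begin{equation}\label{eq:token}
\dist\big(q_{j_m}^{P_m},q_1^{P_0}\big)\le(1-2^{-m})\,\varepsilon/2 .
\end{equation}
This holds for $m=0$. Given $P_m$, fact (i) gives $q_3^{P_m}=q_3^{P_0}$, so $\dist(q_{j_m}^{P_m},q_3^{P_m})>\varepsilon/2$. We obtain $P_{m+1}$ by appending three pieces:
\begin{itemize}
\item[(a)] a period as in (ii), in which $\|q_{j_m}-q_3\|>\varepsilon/2$ at some time;
\item[(b)] one time unit with edges from agent $3$ to all other agents except $j_m$;
\item[(c)] an extension from Step 1, with $j=j_m$, $i=j_{m+1}$ and $\eta=2^{-m-2}\varepsilon$.
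\end{itemize}
Agent $j_m$ has no neighbor in these pieces. Hence (i) and the triangle inequality give \eqref{eq:token} for $m+1$.

The histories $P_m$ define a binary graph on $[0,\infty)$. Any two consecutive steps of the construction contain edges from agent $3$ to all other agents, so $N_1(t)\to\infty$. By (a), however, $\max\{\|q_1-q_3\|,\|q_2-q_3\|\}>\varepsilon/2$ at arbitrarily large times. This contradicts the hypothesis.
\end{IEEEproof}

\begin{remark}
Long silent periods are also the main tool of \cite{Felber24}, and three-agent examples with growing phases go back to \cite{Moreau05}. The first work concerns exact stabilization on an input value, and the second concerns averaging rules. Theorem \ref{thm:impossible} applies to every deterministic local algorithm, and does not even ask the trajectories to converge.
\end{remark}

Together, the two directions give an exact criterion. Fix $0<\delta\le1\le\bar a$, and let $\mathbb G$ be the set of graphs that satisfy (A4) and have $N_\delta(t)\to\infty$. Call $\mathbb S\subseteq\mathbb G$ {\it upward closed} if, with each graph, it contains every graph of $\mathbb G$ whose count is eventually at least as large. These are the classes defined by asymptotic lower bounds on the count.

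\begin{corollary}\label{cor:iff}
Let $n\ge3$, let the initial positions not all be equal, and let $\mathbb S\subseteq\mathbb G$ be upward closed. A nontrivial deterministic local algorithm achieving consensus under every graph of $\mathbb S$ exists if and only if $\mathbb S\ne\mathbb G$. When it exists, it can be taken of the form \eqref{eq:ref}--\eqref{eq:ctrl}.
\end{corollary}

\begin{IEEEproof}
Since $N_\delta\ge N_1$, Theorem \ref{thm:impossible} excludes $\mathbb S=\mathbb G$. If $\mathbb S\ne\mathbb G$, let $\varphi$ be the count of a graph in $\mathbb G\setminus\mathbb S$. By upward closedness, every graph of $\mathbb S$ has $N_\delta(t)>\varphi(t)$ at arbitrarily large times, so Corollary \ref{cor:phi} applies. With no edges, $z_i\equiv q_i(0)$, and \eqref{eq:track} gives $q_i(t)\to q_i(0)$. Thus the algorithm is nontrivial.
\end{IEEEproof}

\section{An Example}\label{sec:example}

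The behavior at issue appears only over unbounded time, so we give a calculation in place of a simulation. It is a variant of the example in \cite{Moreau05}, and shows that Theorem \ref{thm:main} cannot be obtained by a sharper analysis of \eqref{eq:old}.

Run the algorithm of \cite[Section IV-B]{Mei19} with $k_i=1$, no disturbances, exact initial parameter estimates, $z_i(0)=q_i(0)$ and $\dot z_i(0)=\dot q_i(0)$. Its tracking errors then remain zero. With $y_i=q_i+\dot q_i$, \eqref{eq:old} becomes
\begin{equation}\label{eq:lin}
\dot q_i=y_i-q_i,\qquad\dot y_i=\sum_ja_{ij}(t)(q_j-y_i).
\end{equation}
Take $n=3$ and $p=1$, and let the agents start at rest at $1$, $1$ and $0$. In stage $m=1,2,\dots$, let $(i,j)=(1,2)$ if $m$ is odd and $(i,j)=(2,1)$ if $m$ is even. The stage consists of one time unit with the single edge $(3,i)$, followed by a time $L_m\ge2\ln(m+1)$ with the single edge $(j,i)$. All nonzero weights equal one.

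All variables in \eqref{eq:lin} stay in $[0,1]$, and $q_3\equiv0$. Put $u_1=1$, and suppose that $q_j,y_j\ge u_m$ at the start of stage $m$. Agent $j$ has no neighbor in this stage, so these bounds persist. Solving \eqref{eq:lin} over the second part of the stage shows that, at its end,
\[
\min\{q_i,y_i\}\ge u_{m+1}:=u_m\big[1-(1+L_m)e^{-L_m}\big].
\]
Each factor is positive and $\sum_m(1+L_m)e^{-L_m}<\infty$. Hence $\inf_mu_m>0$, and consensus fails.

Any two consecutive stages form a $1$-connected interval. For large $t$, we therefore have $N_1(t)\ge ct/\ln t$ if $L_m=2\ln(m+1)$, and $N_1(t)\ge c\ln\ln t$ if $L_m=2^{2^m}$. By Theorem \ref{thm:main}, the algorithm \eqref{eq:ref}--\eqref{eq:ctrl} with $b_i(t)=\ln\ln\ln(t+16)$ achieves consensus in both cases, also with unknown dynamics, bounded disturbances and bounded delays. If $\mu_i(t)=e^{-t}$, the same controller converges exponentially under every uniformly jointly connected graph, by Theorem \ref{thm:exp}.

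\section{Conclusions}

For fully actuated Lagrangian agents with unknown dynamics and bounded disturbances, uniform joint connectivity can be replaced by any prescribed divergent lower bound on the connectivity count. A dead zone driven by the distance travelled achieves this from exact position measurements and the in-degree, under bounded weights and delays. For three or more agents, no nontrivial deterministic local algorithm works without such a bound. An explicit equilibrium has been obtained only for fixed graphs in the linear mode, and a convergence rate only under uniform joint connectivity. Rates under the general condition \eqref{eq:cond} and the effect of measurement noise remain open.

\end{document}
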